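# Threshold estimation for a two-phase stochastic heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a heat equation on the circle, driven by additive space-time white noise, whose diffusivity switches between two distinct unknown constants when the solution crosses an unknown level $\rho$. The interface between the phases is then a random free boundary. The data are local measurements at spatial resolution $\delta$ over a fixed time interval, taken with a smooth kernel of non-zero integral. The initial profile is Lipschitz and contains both phases. We prove that the free boundary meets $\delta^{-D+o_{\mathbb P}(1)}$ cells of size $\delta^2\times\delta$, where $D\in[2,3]$ is deterministic and depends only on the ratio of the diffusivities. For every fixed jump height, the minimax rate for $\rho$ is $\delta^{(1+D)/2}$, up to arbitrarily small powers of $\delta$. We do not compute $D$, but show that the rate exponent tends to $7/4$ as the ratio tends to one. The estimator combines a heat balance across the free boundary with an iterative correction for the unobserved small scales.

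## 1 Introduction

The diffusivity of a medium can jump because two materials meet, or because one material changes phase. In the first case the interface is a fixed set. In the second it is a level set of the temperature, it moves with every thermal fluctuation, and the material constant of interest is the level itself.

Reiß, Strauch and Trottner [17] name both mechanisms as motivation and treat the first. In a linear stochastic heat equation observed through the local measurements of Altmeyer and Reiß [2], they estimate a fixed change point at rate $\delta$ and the two diffusivities at rate $\delta^{3/2}$, the optimal rate for a constant diffusivity [3]. Tiepner and Trottner [18] estimate fixed interfaces in higher dimensions. Local measurements have also been analysed for semilinear equations [1] and multiplicative noise [10]. In all these works the leading differential operator is linear.

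Coefficients that jump at a level of the process are well studied for scalar diffusions. See Kutoyants [11] for thresholds in the drift, Lejay and Pigato [12] for oscillating Brownian motion, and Brutsche and Rohde [5] for the estimation of its threshold. We know of no corresponding result for a threshold in the diffusivity of an SPDE.

This paper determines the optimal rate for such a threshold $\rho$. We work on the circle, with additive white noise, a fixed non-zero jump and an initial profile containing both phases. Up to arbitrarily small powers of $\delta$, the minimax rate is
$$\delta^{(1+D)/2},$$
where $D\in[2,3]$ is the parabolic box-counting dimension of the free boundary, understood as a limit in probability. The existence of $D$ is part of the result. The diffusivities $\vartheta_\pm$ need not be known, and their ratio is arbitrary. We also prove $|D-5/2|\le C|\vartheta_+/\vartheta_--1|$. The solution varies by about $\delta^{1/2}$ within one measurement window, so the threshold is recovered far more accurately than the data resolve any value of the solution.

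The difficulty is that the equation is invariant under rescaling around the threshold. It stays nonlinear at every scale, exactly where the information about $\rho$ is located. The drift of a measurement there depends on unobserved small scales, and no Gaussian approximation accounts for them. We remove the resulting bias by an iteration that gains a power of $\delta$ at each step.

Several tools are borrowed. The weighted $H^{-1}$ estimate, and the use of Campanato iteration with De Giorgi–Nash theory, follow Otto and Weber [15, 16], who assume a Lipschitz diffusivity. Steering one solution onto another is Wang's coupling by change of measure [19]. The feedback control in the lower bound is in the spirit of asymptotic coupling [8]. The algebra of the bias correction resembles the Mori–Zwanzig expansion [6] and the iterated bootstrap [9].

Section 2 introduces the model and explains the approach. Section 3 defines the estimator and proves the error bound, the existence of $D$ and the lower bound. Section 4 discusses the results. Technical proofs are in Appendices A–C.

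## 2 Background

Let $\Phi_\vartheta(u)=\vartheta_+u^+-\vartheta_-u^-$. On $\mathbb T=\mathbb R/\mathbb Z$, consider
$$dX(t)=\Delta\Phi_\vartheta(X(t)-\rho)\,dt+dW(t),\qquad X(0)=X_0,\tag{2.1}$$
where $W$ is a cylindrical Brownian motion on $L^2(\mathbb T)$ with filtration $(\mathcal F_t)$. Formally, the drift is $\nabla(\vartheta(X)\nabla X)$ with $\vartheta(u)=\vartheta_-\mathbf 1_{\{u<\rho\}}+\vartheta_+\mathbf 1_{\{u\ge\rho\}}$.

The following assumptions hold throughout.

- The diffusivities $\vartheta_\pm$ lie in a known interval $[\underline\vartheta,\overline\vartheta]\subset(0,\infty)$. They do not depend on $\delta$, and $\eta=\vartheta_+-\vartheta_-\ne0$.
- The initial profile $X_0$ is deterministic and Lipschitz.
- The threshold $\rho$ lies in a known compact interval $I\subset(\min X_0,\max X_0)$ of positive length.

For fixed $T>0$, the free boundary is $\Gamma=\{(t,y)\in[0,T]\times\mathbb T:X(t,y)=\rho\}$. For $\delta=1/n$, $n\in\mathbb N$, let $N=N_\delta$ be the number of cells
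$$[k\delta^2,(k+1)\delta^2]\times[(i-\tfrac12)\delta,(i+\tfrac12)\delta],\qquad k\in\mathbb N_0,\ i\in\mathbb Z/n\mathbb Z,$$
that meet $\Gamma$.

### 2.1 Observation scheme

Let $K$ be smooth and supported in $[-1/2,1/2]$, with $\int K\neq0$. We normalise $\int K=1$ and put $K_{\delta,i}=\delta^{-1/2}K(\cdot/\delta-i)$. As in [17], the data are
$$\langle X(t),K_{\delta,i}\rangle,\quad\langle X(t),\Delta K_{\delta,i}\rangle,\qquad t\in[0,T],\ i\in\mathbb Z/n\mathbb Z.$$

### 2.2 General setting

On the Gelfand triple $L^2\subset H^{-1}\subset H^{-2}$, the drift in (2.1) is Lipschitz, weakly monotone and coercive. The embedding $L^2\subset H^{-1}$ is Hilbert–Schmidt. By [14, Chapter 4], each initial value in $H^{-1}$ therefore gives a unique solution for all $t\geq 0$. It is a Markov process with paths in $C_tH^{-1}\cap L^2_tL^2$.

The field $\sqrt n\,X(t/n^2,y/n)$ solves the same equation on $\mathbb T_n=\mathbb R/n\mathbb Z$, with threshold $\sqrt n\rho$. **Except in the statements of theorems, we use these rescaled units**, keeping the symbols $X$, $\rho$ and $I$. Cells are now unit squares, the time horizon is $Tn^2$, and the data are
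$$Y_i(t)=\langle X(t),K_i\rangle,\qquad Y_i^\Delta(t)=\langle X(t),K_i''\rangle,\qquad K_i=K(\cdot-i).$$

We write $\Lambda=\log n$ and take $n$ large. Constants in $\lesssim$ never depend on $n$ or $\rho$. "With high probability" means with probability $1-O(n^{-10})$, uniformly in $\rho\in I$. For $z=(t,y)$ we use the parabolic distance $|z-z'|=|t-t'|^{1/2}\vee|y-y'|$.

For $0<r\le n$, define
$$\|v\|_r^2=\langle v,(1-r^2\Delta)^{-1}v\rangle,\qquad \omega_{r,y}=\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\cdot-y+jn}{r},\qquad \|v\|_{r,y}=\|\omega_{r,y}v\|_r .$$
The norm $\|\cdot\|$ without index is that of $L^2$. We have $\omega_{r,y}\asymp e^{-|\cdot-y|/r}$. The norm $\|\cdot\|_r$ is dual to $(\|f\|^2+r^2\|f'\|^2)^{1/2}$, so for $r\le R$,
$$\|v\|_R\le\|v\|_r\le\min\{\|v\|,\tfrac Rr\|v\|_R\},\qquad \|bv\|_r\lesssim(\|b\|_\infty+r\|b'\|_\infty)\|v\|_r.\tag{2.2}$$

With $z,z'$ ranging over $[0,Tn^2]\times\mathbb T_n$, we measure the oscillation at scale $r$ by
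$$O_r(z)=r^{-1/2}\sup_{z'}\frac{|X(z')-X(z)|}{1+|z'-z|/r}.$$

**2.1 Proposition.** *The solution has a continuous version. There is $C_0=C_0(\underline\vartheta,\overline\vartheta,T,X_0)$ such that*
$$\Omega_n=\Big\{\sup_z\sum_{r\in[1,n]\text{ dyadic}}O_r(z)^2\le C_0\log n\Big\}$$
*has probability at least $1-n^{-10}$.*

*Proof.* See Appendix A. ∎

Call $z$ *near* if $|X(z)-\rho|\le\Lambda^2$. Let $N^+$ be the number of near lattice points $(k,i)$ with $0\le k\le Tn^2$.

**2.2 Corollary.** *The following hold on $\Omega_n$.*

1. $|X(z)-X(z')|\le\Lambda(1+|z-z'|)^{1/2}$.
2. *Uniformly in $t\le n^2/\Lambda^5$, we have $\|X(t)-X(0)\|_\infty=o(\sqrt n)$, and $X(t)$ takes the value $\rho$. Moreover, $n^2/\Lambda^5\le N\le N^+\lesssim n^3$.*
3. *For each $\varepsilon>0$ there is a constant $M_1\geq 1$ with the following property. If $z$ is near and $n^\varepsilon\le r_0\le n^{1-\varepsilon}$, then some dyadic $r\in[r_0,n^\varepsilon r_0]$ satisfies $\|X(t')-\rho\|_{r,y'}\le M_1r$ whenever $|(t',y')-z|\le r$.*

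*Proof.* For (1), use a dyadic $r\asymp1+|z-z'|$. Part (2) follows from (1) and the intermediate value theorem. In (3) there are at least $\varepsilon\log n$ dyadic scales, so one of them has $O_r(z)^2\le C_0/\varepsilon$. Since $\Lambda^2\le r^{1/2}$, this gives $|X(z'')-\rho|\lesssim r^{1/2}(1+|z''-z|/r)$ for all $z''$. Now bound $\|\cdot\|_r$ by the $L^2$ norm. ∎

### 2.3 Motivation: A heat balance across the free boundary

Let $\psi_j=(1-|\cdot-j|)^+$ and $\varphi_j=\psi_0*\psi_j$. Both have integral one, and $\varphi_j''=\psi_{j-1}-2\psi_j+\psi_{j+1}$.

Take three sites $i-d_-<i<i+d_+$. Let $(w_j)$ be the tent sequence that equals one at $i$, vanishes at and beyond $i\pm d_\pm$, and is linear in between. Suppose that during $[t_1,t_2]$ we have $X>\rho$ on the support of $\psi_i$ and $X<\rho$ on the supports of $\psi_{i\pm d_\pm}$. Testing the equation with $\sum_jw_j\varphi_j$ gives
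$$\sum_jw_j\langle X(t_2)-X(t_1),\varphi_j\rangle-\int_{t_1}^{t_2}\sum_jc_j(\vartheta)\big(\langle X(t),\psi_j\rangle-\rho\big)dt=\sum_jw_j\langle W(t_2)-W(t_1),\varphi_j\rangle.\tag{2.3}$$
Here the only non-zero coefficients are
$$c_{i\pm d_\pm}(\vartheta)=\vartheta_-/d_\pm,\qquad c_i(\vartheta)=-\vartheta_+(1/d_-+1/d_+).$$

The free boundary crosses only the linear parts of the tent, so its shape does not enter. Since $\sum_jc_j=-\eta(1/d_-+1/d_+)\ne0$, the identity is a linear regression for $\rho$. About $N$ such identities should give an error of $N^{-1/2}$, or $\delta^{1/2}N^{-1/2}$ in the original units.

Two things are needed to turn this into a proof. The averages in (2.3) are not observed, and must be replaced by observable quantities with bias at most about $N^{-1/2}$. We must also show that sufficiently many tents exist.

## 3 Proposed method and its convergence analysis

### 3.1 Definition of the estimator

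Fix $\varepsilon\in(0,1/100]$ and set
$$\sigma=\lceil n^\varepsilon\rceil,\quad m=\sigma^9,\quad\ell=\sigma^{16},\quad L=\sigma^{19},\quad s=\ell^2,\quad J=\lceil6/\varepsilon\rceil.$$

**Preliminary estimators.** For a set $\mathcal A$ of cells in the observation period, the augmented MLE of [2, 3] is
$$\hat\vartheta(\mathcal A)=\frac{\sum_{(k,i)\in\mathcal A}\int_k^{k+1}Y_i^\Delta\,dY_i}{\sum_{(k,i)\in\mathcal A}\int_k^{k+1}(Y_i^\Delta)^2dt}.$$
Let $\mathcal A_-$ consist of the cells with $Y_i(k)\le\min I-\Lambda^2$, and $\mathcal A_+$ of those with $Y_i(k)\ge\max I+\Lambda^2$. Define $\tilde\vartheta_\pm$ by rounding $\hat\vartheta(\mathcal A_\pm)$ to a grid of mesh $n^{-2}$ in $[\underline\vartheta,\overline\vartheta]$.

For each integer $a$ within distance $\Lambda^2$ of $I$, let $\mathcal A_a=\{(k,i_k):0\le k<n\}$, where $i_k$ is the first site minimising $|Y_i(k)-a|$. Let $\tilde\rho$ be the least $a$ for which $\hat\vartheta(\mathcal A_a)$ is closer to $\tilde\vartheta_+$ than to $\tilde\vartheta_-$. Undefined quantities are given arbitrary values.

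**3.1 Lemma.** *With high probability, $|\tilde\vartheta_\pm-\vartheta_\pm|\le\Lambda^Cn^{-3/2}$ and $|\tilde\rho-\rho|\le\Lambda^2$, where $C$ is an absolute constant.*

*Proof.* See Appendix B. ∎

**Reconstruction of unobserved averages.** Put $\Pi x=\sum_i\langle x,K_i\rangle\mathbf 1_{[i-1/2,i+1/2)}$. This operator preserves constants, and $\Pi X(t)$ is observed. Let $\mathsf P_{\vartheta'}$ be the transition operator over time $s$ of the equation with diffusivities $\vartheta'$ and threshold zero. Write $[u]_A=(-A)\vee(u\wedge A)$ and $A_j=\Lambda^2\sigma^{-j}$.

For $G_i\in\{\varphi_i,\psi_i\}$, define functions on $H^{-1}$ recursively by
$$f_0(x)=[\langle x,G_i-K_i\rangle]_{A_0},\qquad g_j=\mathsf P_{\vartheta'}f_j,\qquad f_{j+1}=[g_j-g_j\circ\Pi]_{A_{j+1}}.$$
Thus we predict the unobserved error from the state one step earlier, evaluate the prediction on the data, and treat the error of that substitution in the same way. For $t\ge Js$ and a candidate threshold $\varrho$, set
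$$\hat X_{\varrho,\vartheta'}(t,G_i)=Y_i(t)+\sum_{j=0}^{J-1}g_j\big(\Pi X(t-(j+1)s)-\varrho\big).$$

**Estimating equation.** A lattice point $(k,i)$ with $0\le k\le Tn^2-(J+1)s$ is a *peak* if $Y_i(k)\ge\tilde\rho+m$ and there are $d_\pm\in\{1,\dots,L\}$ with $Y_{i\pm d_\pm}(k)\le\tilde\rho-m$. We take the smallest such $d_\pm$. Let $N^\wedge$ be the number of peaks.

For a peak, take $w_j,c_j$ from Section 2.3, put $t_1=k+Js$ and $t_2=t_1+s$, and define
$$S_{k,i}(\varrho)=\sum_jw_j\big(\hat X_{\varrho,\tilde\vartheta}(t_2,\varphi_j)-\hat X_{\varrho,\tilde\vartheta}(t_1,\varphi_j)\big)-\int_{t_1}^{t_2}\sum_jc_j(\tilde\vartheta)\big(\hat X_{\varrho,\tilde\vartheta}(t,\psi_j)-\varrho\big)dt.$$
Let $S$ be the sum of $S_{k,i}$ over all peaks. We define $\hat\rho$ as the zero of $S$ if there is exactly one, and as $\tilde\rho$ otherwise. In the original units the estimator is $\hat\rho_\delta=\delta^{1/2}\hat\rho$.

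### 3.2 Simultaneous estimation of threshold and diffusivities

**3.2 Theorem.** *Under the assumptions of Section 2, let $\gamma\in(0,1]$ and $\varepsilon=\gamma/150$. With probability $1-O(\delta^{10})$, uniformly in $\rho\in I$,*
$$|\hat\rho_\delta-\rho|\le\delta^{1/2-\gamma}N_\delta^{-1/2}\qquad\text{and}\qquad|\tilde\vartheta_\pm-\vartheta_\pm|\le\delta^{3/2}\log^C(1/\delta).$$

The next two propositions supply the ingredients identified in Section 2.3.

#### 3.2.1 Concentration analysis

**3.3 Proposition.** *Let $\vartheta'\in[\underline\vartheta,\overline\vartheta]^2$ be deterministic, $t\in[Js,Tn^2]$ and $G\in\{\varphi,\psi\}$.*

1. *For all data, $\varrho\mapsto\hat X_{\varrho,\vartheta'}(t,G_i)$ has Lipschitz constant $\lesssim\Lambda^3\sigma^{-8}$.*
2. *There are $\mathcal F_t$-measurable variables $\mathcal M(t,G_i)$ such that every $\mathcal F_{t-Js}$-measurable vector $w$ satisfies*
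$$\mathbb E\Big[\exp\Big(\sum_iw_i\mathcal M(t,G_i)\Big)\,\Big|\,\mathcal F_{t-Js}\Big]\le\exp(C\ell^6|w|^2),$$
*and such that on $\Omega_n$,*
$$\big|\langle X(t),G_i\rangle-\hat X_{\rho,\vartheta'}(t,G_i)-\mathcal M(t,G_i)\big|\lesssim\ell^3|\vartheta'-\vartheta|\,(1+|X(t,i)-\rho|)+n^{-5}.$$

*Proof.* Put $\omega=\omega_{\ell,i}$ and $\bar\omega=\omega_{\ell\Lambda^2,i}$. We first show that
$$|g_j(x+v)-g_j(x)|\lesssim A_j\ell^{-1}\|\bar\omega v\|_\ell,\qquad j<J.\tag{3.1}$$

The $K_i$ are smooth and do not overlap. Duality and (2.2) therefore give
$$|\langle v,G_i-K_i\rangle|+\|\omega\Pi v\|\lesssim\|\omega v\|_1\le\ell\|\omega v\|_\ell,\tag{3.2}$$
and the same holds with $\bar\omega$. By Lemma A.1(1), $\mathsf P_{\vartheta'}$ increases Lipschitz constants for $\|\omega\,\cdot\|_\ell$ by at most a constant factor. By induction, $g_j$ has Lipschitz constant at most $(C\ell)^{j+1}\le n^{100}$ for this norm.

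On the other hand, $|f_j|\le A_j$, so Lemma A.2 gives $|g_j(x+v)-g_j(x)|\lesssim A_j\ell^{-1}\|v\|_\ell$.

Let $\chi$ be a smooth cutoff at scale $\ell\Lambda^2$, equal to one within distance $\ell\Lambda^2$ of $i$ and to zero beyond twice that distance. Apply the second bound to $\chi v$ and the first to $(1-\chi)v$. By (2.2),
$$\|\chi v\|_\ell\lesssim\|\bar\omega v\|_\ell,\qquad\|\omega(1-\chi)v\|_\ell\lesssim e^{-\Lambda^2}\|\bar\omega v\|_\ell.$$
This proves (3.1). Since $\|\bar\omega\|\lesssim\ell^{1/2}\Lambda$, it follows that
$$|g_j(x+v)-g_j(x)|\lesssim A_j\Lambda\sigma^{-8}\|v\|_\infty.\tag{3.3}$$
Taking $v$ constant proves (1).

For (2), let $x_j=X(t-js)-\rho$. On $\Omega_n$ we have $\|x_j-\Pi x_j\|_\infty\lesssim\Lambda$ and $|\langle x_0,G_i-K_i\rangle|\lesssim\Lambda$. By (3.3), none of the truncations is active at these states. Hence $g_j(\Pi x_{j+1})=g_j(x_{j+1})-f_{j+1}(x_{j+1})$, and
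$$\langle X(t),G_i\rangle-\hat X_{\rho,\vartheta'}(t,G_i)=\sum_{j<J}\big(f_j(x_j)-\mathsf P_\vartheta f_j(x_{j+1})\big)+\sum_{j<J}(\mathsf P_\vartheta-\mathsf P_{\vartheta'})f_j(x_{j+1})+f_J(x_J).$$
We define $\mathcal M(t,G_i)$, on the whole probability space, as the first sum. Its terms are martingale differences. The last term is bounded by $A_J\le n^{-5}$.

By (3.1) and (3.2), each $f_j$ has Lipschitz constant $\lesssim\ell$ for $\|\bar\omega\,\cdot\|_\ell$. By Lemma A.1(1), shifting the noise by $u$ during one time step changes the final state by $\lesssim\ell\|\bar\omega u\|_{L^2_tL^2}$ in this norm. Also $\sum_i\omega_{\ell\Lambda^2,i}^2\lesssim\ell\Lambda^2$. The $w$-weighted sum over $i$ of the variables $f_j(x_j)$ is thus a Lipschitz function of the noise in that step, with constant $\lesssim\ell^{5/2}\Lambda|w|\le\ell^3|w|$. Applying the Gaussian concentration inequality (A.1) conditionally in each step proves the exponential bound.

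For the second sum, run both equations from $x_{j+1}$ with the same noise. Their difference satisfies Lemma A.1(1), with $|e|$ bounded by $|\vartheta-\vartheta'|$ times the modulus of one solution. Together with Lemma A.1(2), this gives
$$|(\mathsf P_\vartheta-\mathsf P_{\vartheta'})f_j(x_{j+1})|\lesssim\ell\,|\vartheta-\vartheta'|\big(\|\bar\omega x_{j+1}\|+\ell^{1/2}\|\bar\omega\|\big).$$
By Corollary 2.2(1), the bracket is $\lesssim\ell^2(1+|X(t,i)-\rho|)$ on $\Omega_n$. ∎

**3.4 Proposition.** *With high probability, simultaneously for all values of $\tilde\rho$ with $|\tilde\rho-\rho|\le\Lambda^2$,*
$$\sigma^{-20}N^+\le N^\wedge\lesssim\sigma^{19}N.$$

*Proof.* See Appendix B. ∎

#### 3.2.2 Derivation of the error bound

*Proof of Theorem 3.2.* The pair $(\tilde\vartheta,\tilde\rho)$ takes polynomially many values. We treat it as a deterministic value satisfying the bounds of Lemma 3.1, and take a union bound below.

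For a peak let $b=1/d_-+1/d_+\in[2/L,2]$. The explicit dependence of $S_{k,i}$ on $\varrho$ is linear, with slope $-sb(\tilde\vartheta_+-\tilde\vartheta_-)$. By Proposition 3.3(1), the rest has Lipschitz constant
$$\lesssim(L+sb)\Lambda^3\sigma^{-8}\lesssim sb\,\Lambda^3\sigma^{-2}=o(sb).$$
If $N^\wedge\geq1$, then $S$ is continuous and strictly monotone, with difference quotients of modulus at least $N^\wedge$. It has a unique zero, and
$$|\hat\rho-\rho|\le|S(\rho)|/N^\wedge.\tag{3.4}$$

Let $j$ be one of the three vertices of a peak $(k,i)$. On $\Omega_n$ we have $|X(t,y)-Y_j(k)|\lesssim\Lambda\sigma^8=o(m)$ for $t\in[k,t_2]$ and $|y-j|\le1$. So (2.3) applies. The function $X(k)-\rho$ has a zero under the tent, and hence $|X-\rho|\le\sigma^{10}$ under the tent during $[k,t_2]$. Proposition 3.3(2) now gives, on $\Omega_n$,
$$S_{k,i}(\rho)=\xi_{k,i}+O(\sigma^{91}n^{-3/2}),$$
where
$$\xi_{k,i}=\sum_jw_j\big(\langle W(t_2)-W(t_1),\varphi_j\rangle-\mathcal M(t_2,\varphi_j)+\mathcal M(t_1,\varphi_j)\big)+\int_{t_1}^{t_2}\sum_jc_j(\tilde\vartheta)\mathcal M(t,\psi_j)\,dt.$$

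Let $n_k$ be the number of peaks at time $k$, and $\xi_k$ the sum of their $\xi_{k,i}$. These peaks are $\mathcal F_k$-measurable. Each site lies under at most $2L+1$ tents, so the summed coefficient vectors have norm $\lesssim L\sqrt{n_k}$. Proposition 3.3(2) and the inequalities of Jensen and Hölder yield
$$\mathbb E[e^{\lambda\xi_k}\mid\mathcal F_k]\le\exp(\lambda^2\sigma^{200}n_k/2),\qquad\lambda\in\mathbb R.$$

The variable $\xi_k$ is $\mathcal F_{k+(J+1)s}$-measurable. Along each residue class of $k$ modulo $(J+1)s$, the exponential supermartingale therefore gives
$$\mathbb P\Big(\Big|\sum_k\xi_k\Big|\ge\Lambda\sigma^{100}\sqrt q,\ N^\wedge\le q\Big)\le2e^{-\Lambda^2/2}.$$
Take a union bound over the residue classes, the integers $1\le q\lesssim n^3$ and the values of $(\tilde\vartheta,\tilde\rho)$. Since $N^\wedge n^{-3/2}\lesssim\sqrt{N^\wedge}$, we obtain $|S(\rho)|\le\sigma^{134}\sqrt{N^\wedge}$ with high probability. By (3.4) and Proposition 3.4,
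$$|\hat\rho-\rho|\le\sigma^{134}(N^\wedge)^{-1/2}\le\sigma^{144}N^{-1/2}.\tag{3.5}$$
As $\sigma^{144}\le n^\gamma$, returning to the original units finishes the proof. ∎

### 3.3 Dimension of the free boundary

The bound in Theorem 3.2 is random. Its exponent is not.

**3.5 Theorem.** *Under the assumptions of Section 2, there is $D\in[2,3]$, depending only on $\vartheta_+/\vartheta_-$, such that*
$$\frac{\log N_\delta}{\log(1/\delta)}\longrightarrow D\quad\text{in probability as }\delta\to0,$$
*uniformly in $\rho\in I$. Moreover, $|D-5/2|\le C|\vartheta_+/\vartheta_--1|$ for an absolute constant $C$.*

The value $5/2$ is the parabolic dimension of level sets for the linear equation [7].

We obtain $D$ from the probability that a solution which is close to the threshold at one scale is still close to it at a smaller scale. Let $R\ge2$ be dyadic. Call a pair $(\nu,x)$ *$(R,M)$-admissible* if
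$$\nu\ge R(1+\log R)^2,\qquad x\in H^{-1}(\mathbb T_\nu),\qquad\|x\|_{R,0}\le MR.$$
The length $\nu$ need not be an integer. For the solution $X^x$ on $\mathbb T_\nu$ with threshold zero and initial value $x$, put
$$p_R(\nu,x;M)=\mathbb P\big(\|X^x(R^2-1)\|_{1,0}\le M\big).$$
Let $\pi_M(R)$ be the infimum of $p_R(\nu,x;M)$ over all $(R,M)$-admissible pairs. The next lemma shows that the most and least favourable pairs give almost the same exponent.

**3.6 Lemma.** *For every $M_1\ge1$ there is $M_2\ge M_1$ with the following property. For $M\ge M_2$ and $\beta\in(0,1)$ there is $C$ such that, for all dyadic $R\geq2$ and all $(R,M_1)$-admissible pairs,*
$$p_R(\nu,x;M_1)\le C\big(\pi_M(R)^{1-\beta}+R^{-5}\big).$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.5.* Since $N\le N^+$ on $\Omega_n$ and $\varepsilon$ is arbitrary in Proposition 3.4, it suffices to treat $N^+$. Fix $\varepsilon\le1/100$. Take $M_1$ from Corollary 2.2(3) and any $M\ge M_2$. Define
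$$\alpha_M=\inf_R\frac{-\log\pi_M(R)}{\log R}\in[0,\infty],\qquad\alpha=\alpha_M\wedge\tfrac32,$$
so that $\pi_M(R)\le R^{-\alpha}$. For $z=(t,y)$, write $F_r^M(z)=\{\|X(t-r^2)-\rho\|_{r,y}\le Mr\}$.

*Step 1: upper bound.* We claim that for $0\le t_0\le t\le Tn^2$,
$$\mathbb P(\Omega_n\cap\{z\text{ near}\}\mid\mathcal F_{t_0})\lesssim n^{8\varepsilon}(1+t-t_0)^{-\alpha/2}.\tag{3.6}$$
Put $U=\sqrt{t-t_0}\wedge n$. The claim is trivial if $U\le n^{5\varepsilon}$. Otherwise, Corollary 2.2(3) shows that the event implies $F_R^{M_1}(z)\cap F_r^{M_1}(z)$ for some dyadic
$$r\in[n^\varepsilon,n^{2\varepsilon}],\qquad R\in[Un^{-2\varepsilon},Un^{-\varepsilon}].$$
Condition at time $t-R^2\ge t_0$ and rescale by $r$. On $F_R^{M_1}(z)$, the resulting pair is $(R/r,M_1)$-admissible because $n/R\ge n^\varepsilon$. Lemma 3.6 with $\beta=\varepsilon$ bounds the conditional probability of $F_r^{M_1}(z)$ by $C(R/r)^{-\alpha(1-\varepsilon)}$. Summing over $r$ and $R$ proves (3.6).

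Summing (3.6) over the lattice gives $\mathbb E[N^+\mathbf 1_{\Omega_n}]\lesssim n^{3-\alpha+8\varepsilon}$. Hence $N^+\le n^{3-\alpha+9\varepsilon}$ with probability tending to one. Corollary 2.2(2) also forces $\alpha\le1+8\varepsilon$, so $\alpha=\alpha_M$.

*Step 2: lower bound at one point.* Choose a dyadic $R_0$ with $\pi_M(R_0)\ge R_0^{-\alpha-\varepsilon}$. Starting from a dyadic $R\le n^{1-\varepsilon}$, divide the scale repeatedly by $R_0$ until it reaches some $r\in[1,R_0)$. By scaling and the Markov property, each passage from $F^M_{R'}(z)$ to $F^M_{R'/R_0}(z)$ has conditional probability at least $\pi_M(R_0)$.

On $F_r^M(z)$, the average $\langle X(t-r^2)-\rho,K(\cdot-y)\rangle$ is bounded by a constant. If $\Omega_n$ also holds, then $z$ is near. Thus, on $F_R^M(z)$,
$$\mathbb P(z\text{ near}\mid\mathcal F_{t-R^2})\ge R^{-\alpha-\varepsilon}-\mathbb P(\Omega_n^c\mid\mathcal F_{t-R^2}).\tag{3.7}$$

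*Step 3: second moment.* Fix a dyadic $R\in[n^{1-13\varepsilon},n^{1-12\varepsilon}]$. For integers $0\le k\le n^2/\Lambda^5$, let $\mathcal S_k$ consist of the first $R$ sites $i$ with $\|X(k)-\rho\|_{R,i}\le MR$. If there are fewer than $R$ such sites, let $\mathcal S_k$ be empty. By Corollary 2.2(2) and (3), on $\Omega_n$ at least one of these $R$ satisfies
$$\sum_k|\mathcal S_k|\ge Rn^2/\Lambda^7.\tag{3.8}$$

Let $\Xi_k$ count the $i\in\mathcal S_k$ for which $(k+R^2,i)$ is near, and put $\bar\Xi_k=\mathbb E[\Xi_k\mid\mathcal F_k]$. Up to the negligible error $n\mathbb P(\Omega_n^c\mid\mathcal F_k)$, (3.6) and (3.7) give
$$|\mathcal S_k|R^{-\alpha-\varepsilon}\le\bar\Xi_k\lesssim n^{8\varepsilon}R^{1-\alpha}.$$

For $k\le k'<k+R^2$, both $\Xi_k$ and $\mathcal S_{k'}$ are $\mathcal F_{k+R^2}$-measurable. Applying (3.6) at that time gives
$$\mathbb E[\Xi_k\Xi_{k'}]\lesssim n^{16\varepsilon}R^{2-\alpha}(1+k'-k)^{-\alpha/2}.$$
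The sum of $\Xi_k-\bar\Xi_k$ over a block of $R^2$ consecutive indices therefore has second moment $\lesssim n^{16\varepsilon}R^{6-2\alpha}$. Non-adjacent blocks are orthogonal, so
$$\Big\|\sum_k(\Xi_k-\bar\Xi_k)\Big\|_{L^2(\mathbb P)}\lesssim n^{8\varepsilon}(n/R)R^{3-\alpha}.$$

Under (3.8), we have $\sum_k\bar\Xi_k\ge n^{-2\varepsilon}(n/R)^2R^{3-\alpha}-o_{\mathbb P}(1)$. This exceeds the last bound by a factor $\gtrsim n^{2\varepsilon}$. Chebyshev's inequality and a union bound over $R$ give $N^+\ge n^{3-\alpha-16\varepsilon}$ with probability tending to one.

*Step 4: conclusion.* For every $M\ge M_2$, the ratio $\log N^+/\log n$ lies within $16\varepsilon$ of $3-\alpha_M$ with probability tending to one. Since $\varepsilon$ is arbitrary, $\alpha_M$ converges as $M\to\infty$, and
$$\frac{\log N^+}{\log n}\longrightarrow D:=3-\lim_{M\to\infty}\alpha_M\quad\text{in probability}.\tag{3.9}$$
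Corollary 2.2(2) gives $D\in[2,3]$. By its definition, $D$ depends only on $\vartheta$. The field $\sqrt c\,X(t/c)$ solves the equation with diffusivities $\vartheta/c$, and its box count changes by a bounded factor. So only the ratio matters.

The bound on $|D-5/2|$ is proved in Appendix C. ∎

### 3.4 The minimax rate

Let $\mathbf P_\rho^\delta$ denote the law of the data.

**3.7 Theorem.** *Under the assumptions of Section 2, let $D$ be as in Theorem 3.5 and $\gamma\in(0,1]$.*

1. *The estimator with $\varepsilon=\gamma/300$, which uses neither $\vartheta_\pm$ nor $D$, satisfies*
$$\lim_{\delta\to0}\sup_{\rho\in I}\mathbf P^\delta_\rho\big(|\hat\rho_\delta-\rho|>\delta^{(1+D)/2-\gamma}\big)=0.$$
2. *We have $\|\mathbf P^\delta_\rho-\mathbf P^\delta_{\rho'}\|_{\mathrm{TV}}\to0$, uniformly over $\rho,\rho'\in I$ with $|\rho-\rho'|\le\delta^{(1+D)/2+\gamma}$. Consequently, even if $\vartheta_\pm$ and $X_0$ are known,*
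$$\liminf_{\delta\to0}\ \inf_{\check\rho}\ \sup_{\rho\in I}\mathbf P^\delta_\rho\big(|\check\rho-\rho|\ge\delta^{(1+D)/2+\gamma}\big)\ge\tfrac12,$$
*where the infimum is over all estimators.*

*Proof.* Part (1) follows from Theorems 3.2 and 3.5.

For (2), use rescaled units and write $\rho'=\rho+h$ with $0<h\le n^{-D/2-\gamma}$. Let $X$ have threshold $\rho$. We construct a small forcing under which the equation with threshold $\rho'$ produces exactly the same data.

Let $\mathsf Q$ be the orthogonal projection onto the span of all $K_i$ and $K_i''$. The windows do not overlap, so $(1-\Delta)\mathsf Q$ and its adjoint are bounded on $L^2$, uniformly in $n$. For a constant $\lambda>0$, solve pathwise
$$\partial_tv=(1-\mathsf Q)\Delta F-\lambda v,\qquad F=\Phi_\vartheta(X+v-\rho')-\Phi_\vartheta(X-\rho),\qquad v(0)=0.$$
This equation is weakly monotone and coercive, by the computation below, so it has a unique adapted solution. Since $\partial_t\mathsf Qv=-\lambda\mathsf Qv$, we have $\mathsf Qv=0$. Thus $X+v$ gives the same data as $X$. It solves the equation with threshold $\rho'$ and additional forcing
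$$u=-\mathsf Q\Delta F-\lambda v.$$

Write $F=av+e$, where $a\in[\underline\vartheta,\overline\vartheta]$ and $e=\Phi_\vartheta(X-\rho')-\Phi_\vartheta(X-\rho)$. Put $\mathsf R=(1-\Delta)^{-1}$ and $E=\|\mathsf R\Delta e\|=\|e-\mathsf Re\|$. Then $\|\mathsf Q\Delta e\|\lesssim E$. Testing the equation with $\mathsf Rv$ gives
$$\tfrac12\tfrac d{dt}\|v\|_1^2\le-\underline\vartheta\|v\|^2+C\|v\|\,\|v\|_1+CE\|v\|-\lambda\|v\|_1^2 .$$
For $\lambda$ large enough, it follows that $\int\|u\|^2dt\lesssim\int(\|v\|^2+E^2)\,dt\lesssim\int E^2dt$.

Let $q(t)$ be the number of unit windows in which $X(t)$ takes a value in $[\rho,\rho']$. We have $|e|\lesssim h$, and $e(t)$ is constant on each arc avoiding these windows. Hence $\|e-e(\cdot+y)\|^2\lesssim h^2q(t)(1+|y|)$. Since $\mathsf R$ is convolution with $\frac12\exp(-|y|)$, Jensen's inequality gives $E^2\lesssim h^2q(t)$. On $\Omega_n$ we conclude that
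$$\int_0^{Tn^2}\|u\|^2dt\lesssim h^2N^+.$$

Switch off $u$ once $\int\|u\|^2dt$ reaches $n^{-\gamma}$. By (3.9), this happens with probability $o(1)$. Lemma A.2(1) then bounds the total variation distance by $o(1)+n^{-\gamma/2}$. The risk bound follows from the two-point argument, applied with $\gamma/2$ in place of $\gamma$. ∎

## 4 Discussion

**On the rate.** The preliminary estimator $\tilde\rho$ treats the problem as change point detection along the temperature axis. It has accuracy $\delta^{1/2}$ up to logarithms, which is the analogue of the grid rate $\delta$ in [17]. Theorem 3.7 shows that the optimal exponent lies in $[3/2,2]$ and is $7/4+O(|\vartheta_+/\vartheta_--1|)$. Up to small powers of $\delta$, each cell met by the free boundary is worth one independent measurement of $\rho$ with error $\delta^{1/2}$. The first bound in (3.5) involves only the data, so it gives a conservative asymptotic confidence interval without knowledge of $D$.

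**Limitations.** We do not know the value of $D$, nor whether it actually varies with the ratio of the diffusivities. The upper and lower bounds match at the level of exponents, and we prove no limit law. The estimator requires nested evaluations of the transition operator. Its tuning exponents were chosen for the proof, and no claim of computational efficiency is made.

**Perspectives.** Computing $D$ to second order in the jump height could decide whether it is constant. A vanishing jump height, as studied in [17], would require a sharper form of Proposition 3.3(1). Latent heat would make $\Phi_\vartheta$ degenerate and is outside the present method.

## A Analytical results

We use Gaussian concentration in the following form [4]. If a measurable functional $F$ of white noise changes by at most $c\|u\|_{L^2_tL^2}$ under every shift $u$ of the noise, then
$$\mathbb E\,e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2c^2/2},\qquad\lambda\in\mathbb R.\tag{A.1}$$

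We also use three classical facts [13]. Weak solutions of $\partial_tg=\partial_y(a\partial_yg)$ with measurable $a\in[\underline\vartheta,\overline\vartheta]$ satisfy the interior estimates $\|\partial_yg\|_{L^2}\lesssim\|g\|_{L^2}$ (Caccioppoli) and $\sup|g|\lesssim\|g\|_{L^2}$ (Moser). A function whose $L^2$ mean oscillation on parabolic balls of radius $r$ is at most $cr^{1/4}$ has local parabolic $C^{1/4}$ seminorm $\lesssim c$ (Campanato).

The next lemma is a version of [15, Proposition 3].

**A.1 Lemma.** *Let $0<r\le n$, and let $\omega>0$ be smooth with $r|\omega'|\vee r^2|\omega''|\le\omega$. This covers $\omega\equiv1$ and $\omega=\omega_{R,y}$ with $R\ge r$.*

1. *Suppose $\partial_tv=\Delta(av+e)+g$, with measurable $a\in[\underline\vartheta,\overline\vartheta]$. Then*
$$\tfrac d{dt}\|\omega v\|_r^2+\underline\vartheta r^{-2}\|\omega v\|^2\le Cr^{-2}\big(\|\omega v\|_r^2+\|\omega e\|^2\big)+2\langle\omega g,\omega v\rangle_r.\tag{A.2}$$
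*In particular, for $t\le2r^2$,*
$$\|\omega v(t)\|_r^2+r^{-2}\!\int_0^t\|\omega v\|^2\lesssim\|\omega v(0)\|_r^2+r^{-2}\!\int_0^t\|\omega e\|^2+\Big(\int_0^t\|\omega g\|_r\Big)^2.$$
2. *If $dv=(\Delta\Phi_\vartheta(v)+g)\,dt+dW$ with deterministic $g$ and $v(0)$, the last bound holds in expectation, with the term in $e$ replaced by $r\|\omega\|^2$.*

*Proof.* Put $V=\omega v$, $F=aV+\omega e$ and $\mathsf R=(1-r^2\Delta)^{-1}$. Then
$$\partial_tV=\Delta F-2(F\omega'/\omega)'+F\omega''/\omega+\omega g.$$
Test with $\mathsf RV$, using $r^2\Delta\mathsf R=\mathsf R-1$ and $\|\mathsf RV\|\vee r\|(\mathsf RV)'\|\le\|V\|_r$. This gives
$$\tfrac12\tfrac d{dt}\|V\|_r^2\le r^{-2}\big(-\langle F,V\rangle+C\|F\|\,\|V\|_r\big)+\langle\omega g,V\rangle_r.$$
The inequalities of Young and Gronwall yield (1).

In (2), write $\Phi_\vartheta(v)=av$. Itô's formula adds a martingale and the trace $\int\omega(y)^2\mathsf R(y,y)\,dy\lesssim\|\omega\|^2/r$ per unit time. ∎

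The difference of two solutions driven by the same noise satisfies (1), with $a$ a difference quotient of $\Phi_\vartheta$.

**A.2 Lemma.**

1. *Let $u$ be predictable with $\int\|u\|^2dt\le\kappa$. Let $\mathbb P'$ be the Girsanov measure under which $W+\int u\,dt$ is a cylindrical Brownian motion. Then $\|\mathbb P-\mathbb P'\|_{\mathrm{TV}}\le\sqrt\kappa$. For every event $A$ and $\beta\in(0,1)$,*
$$\mathbb P(A)\le e^{\kappa/\beta}\mathbb P'(A)^{1-\beta},$$
*and likewise with $\mathbb P$ and $\mathbb P'$ interchanged.*
2. *Let $\tau\in[r^2/2,r^2]$. There is a predictable forcing $u$ with $\int_0^\tau\|u\|^2dt\lesssim r^{-2}\|x-x'\|_r^2$ such that the forced solution from $x'$ and the unforced solution from $x$ agree at time $\tau$.*

*Proof.* The relative entropy is at most $\kappa/2$, and the $q$th moment of either density is at most $\exp(q(q-1)\kappa/2)$. Pinsker's inequality and Hölder's inequality with $q=1/\beta$ give (1).

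For (2), let $v$ be the difference of the two solutions and take $u=-v/(\tau-t)$. By (A.2), the function $E=\|v\|_r^2/(\tau-t)^2$ satisfies
$$E'+\underline\vartheta r^{-2}\|u\|^2\le Cr^{-2}E.$$
Thus $E$ stays bounded, $v(\tau)=0$, and $\int\|u\|^2dt\lesssim r^2E(0)$. ∎

*Proof of Proposition 2.1.* The quantities $O_r$ are scale invariant, so we use the original units. After a shift we may assume $\rho=0$. Write $\Phi=\Phi_\vartheta$.

Let $dZ=\Delta Z\,dt+dW$ with $Z(0)=\Phi(X_0)$. Extend $X$ and $Z$ to negative times by their initial values. Then, on all of $\mathbb R\times\mathbb T$,
$$\partial_t(X-Z)=\Delta(\Phi(X)-Z).\tag{A.3}$$
Let $Q_r(z)$ be the parabolic ball of radius $r\le1/2$, and set
$$\mu_r(z)=\inf_c\Big(\frac1{|Q_r|}\int_{Q_r(z)}|X-c|^2\Big)^{1/2},\qquad\zeta_r(z)=r^{1/4}[Z]_{C^{1/4}(Q_r(z))}.$$
Put $\mathcal Z=1+\|Z\|_{C^{1/4}([-1,T+1]\times\mathbb T)}$. Lemma A.1(1), applied to (A.3), gives $\mu_{1/2}\lesssim\mathcal Z$.

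*Step 1: the equation without noise.* Suppose $U\in L^2(Q_1)$ solves $\partial_tU=\Delta\Phi(U)$ on a unit ball in $\mathbb R^2$, and let $c\in\mathbb R$. The function $g=h^{-1}\int_y^{y+h}(U-c)$ solves $\partial_tg=\partial_y(a\partial_yg)$, with $a$ a difference quotient of $\Phi$. Caccioppoli's estimate and $h\to0$ give
$$\|\partial_yU\|_{L^2(Q_{7/8})}\lesssim\|U-c\|_{L^2(Q_1)}.$$

Next, $g=h^{-1}\int_t^{t+h}\partial_y\Phi(U)$ has $\partial_yg=(U(t+h)-U(t))/h$, and so it solves an equation of the same type. Moser's estimate and $h\to0$ bound $\partial_y\Phi(U)$, and hence $\partial_yU$, on $Q_{3/4}$. Testing the equation with a mollifier of width $b$ controls the time increments. Therefore
$$\operatorname{osc}_{Q_b}U\lesssim b\,\|U-c\|_{L^2(Q_1)},\qquad b\le1/2.$$

*Step 2: iteration.* Put $\bar Z=(Z-Z(z))\mathbf 1_{Q_r(z)}$. On the time interval of $Q_r(z)$, solve the monotone equation
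$$\partial_tv=\Delta\big(\Phi(X)-\Phi(X-\bar Z-v)-\bar Z\big)$$
on $\mathbb T$, with zero initial value. Lemma A.1(1) with $e=(a-1)\bar Z$ gives $\|v\|_{L^2_tL^2}\lesssim\|\bar Z\|_{L^2_tL^2}$.

By (A.3), $U=X-\bar Z-v$ solves the equation without noise in $Q_r(z)$. For a sufficiently small dyadic constant $b$, Step 1 yields
$$\mu_{br}(z)\le b^{3/4}\mu_r(z)+C\sup_{Q_r(z)}|Z-Z(z)|.\tag{A.4}$$

Iterating (A.4) around $z'\in Q_{r/2}(z)$ gives $\mu_{r'}(z')\lesssim(r'/r)^{1/4}(\mu_r(z)+\zeta_r(z))$ for $r'\le r/2$. By Campanato's theorem, $X$ is continuous and $\operatorname{osc}_{Q_{r/4}(z)}X\lesssim\mu_r(z)+\zeta_r(z)$. In particular, its oscillation on $[0,T]\times\mathbb T$ is $\lesssim\mathcal Z$.

Iterating (A.4) from scales of order one now gives, for $r\le1/8$,
$$\operatorname{osc}_{Q_r(z)}X\lesssim r^{3/4}\mathcal Z+\sum_{j\ge0:\,2^jr\le1/2}2^{-3j/4}\zeta_{2^jr}(z).$$
Write $\bar\zeta_r=r^{-1/2}\zeta_r$. Splitting the supremum in $O_r$ into dyadic annuli, we find $O_r\lesssim r^{1/4}\mathcal Z+\sum_j2^{-j/4}\bar\zeta_{2^jr}$. Hence, summing over the scales $r=2^j\delta$,
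$$\sum_{r\le1}O_r(z)^2\lesssim\mathcal Z^2+\sum_{r\le1/2}\bar\zeta_r(z)^2.\tag{A.5}$$

*Step 3: Gaussian estimate.* We have $\mathbb E|Z(z')-Z(z'')|^2\lesssim|z'-z''|$. Kolmogorov's criterion gives $\mathbb E\bar\zeta_r^2\lesssim1$, and $\mathcal Z$ has Gaussian tails.

Fix $z=(t,y)$. Partition the time axis into the sets $\mathcal T_\delta=\{|t'-t|\le\delta^2\}$ and $\mathcal T_R=\{R^2/4<|t'-t|\le R^2\}$, where $R=2^j\delta$, $j\geq1$. Take $z',z''\in Q_r(z)$ at distance $d$. The random part of $Z(z')-Z(z'')$ is the Wiener integral of a difference of heat kernels. The heat kernel satisfies
$$\|p_u\|^2\lesssim u^{-1/2},\qquad\|\partial_yp_u\|^2\lesssim u^{-3/2},\qquad\|\partial_up_u\|^2\lesssim u^{-5/2}.$$
The squared $L^2$ norm of this difference on $\mathcal T_R\times\mathbb T$ is therefore $\lesssim d\wedge R$ in general, and $\lesssim d^2/R$ if $R\ge4r$. A shift $u$ of the noise thus changes $\bar\zeta_r(z)$ by at most
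$$C\sum_R\Big(\frac rR\wedge\frac Rr\Big)^{1/4}\|u\|_{L^2(\mathcal T_R\times\mathbb T)}.$$

By Young's convolution inequality, $(\sum_r\bar\zeta_r(z)^2)^{1/2}$ is a $C$-Lipschitz function of the noise. Its mean is $\lesssim\sqrt{\log n}$. By (A.1), the right side of (A.5) exceeds $C(\log n+x)$ with probability at most $e^{-x}$.

Take a union bound over the $O(n^3)$ lattice points. This suffices, because $O_r(z')\lesssim O_r(z)$ whenever $|z-z'|\le r$. ∎

## B Proofs for the concentration analysis

*Proof of Lemma 3.1.* The process $Y_i^\Delta$ is a non-degenerate Brownian motion plus the drift $\langle\Phi_\vartheta(X-\rho),K_i''''\rangle$. On $\Omega_n$, both $Y_i^\Delta$ and this drift are $O(\Lambda)$.

Divide $[k,k+1]$ into $\lfloor\Lambda^4\rfloor$ equal parts. Outside an event of superpolynomially small probability, one of the Brownian increments exceeds $\Lambda^{-2}$, and the Brownian $1/4$-Hölder seminorm is at most $\Lambda$. The drift contributes $O(\Lambda^{-3})$ to an increment. So $|Y_i^\Delta|\gtrsim\Lambda^{-2}$ on an interval of length $\gtrsim\Lambda^{-12}$. With high probability, all cells therefore satisfy
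$$\Lambda^{-17}\le\int_k^{k+1}(Y_i^\Delta)^2dt\le\Lambda^3.$$

On a cell contained in one phase,
$$dY_i=\vartheta_\pm Y_i^\Delta dt+d\langle W,K_i\rangle,$$
and the Brownian motions $\langle W,K_i\rangle$ are independent. For each of our sets $\mathcal A$, the event $\{(k,i)\in\mathcal A\}$ lies in $\mathcal F_k$. The exponential martingale inequality and a union bound over $|\mathcal A|$ give, with high probability,
$$|\hat\vartheta(\mathcal A)-\vartheta_\pm|\le\Lambda^{20}|\mathcal A|^{-1/2}$$
for each of these sets whose cells all lie in the phase $\pm$.

By Corollary 2.2, on $\Omega_n$ the cells of $\mathcal A_\pm$ lie in the respective phase, and $|\mathcal A_\pm|\gtrsim n^3/\Lambda^5$. This proves the first claim.

Likewise, $X(k)$ takes the value $a$ for every $k<n$, so $|X-a|\lesssim\Lambda$ on the cells of $\mathcal A_a$. Hence $\hat\vartheta(\mathcal A_a)=\vartheta_\pm+o(1)$ whenever $\pm(a-\rho)\ge C\Lambda$. As $\eta\ne0$, we get $|\tilde\rho-\rho|\lesssim\Lambda$. ∎

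*Proof of Proposition 3.4.* On $\Omega_n$, every peak $(k,i)$ has a zero of $X(k)-\rho$ within distance $L$. This gives $N^\wedge\lesssim LN$.

For the lower bound, take $M_1$ from Corollary 2.2(3), applied with $\varepsilon/2$. For dyadic $r\in[4m^2,L/8]$, put
$$E_{k,i,r}=\{\|X(k)-\rho\|_{r,i}\le M_1r\}\in\mathcal F_k.$$
On $\Omega_n$, every near lattice point satisfies one of these events.

Fix a smooth probability density $\chi$ supported in $[-1/2,1/2]$. For $j\in\{-1,0,1\}$, let $\chi_j=r^{-1}\chi((\cdot-i)/r-2j)$. For a small dyadic constant $\tau$, define
$$G_{k,i,r}=\big\{(-1)^j\langle X(k+\tau r^2)-\rho,\chi_j\rangle\ge r^{1/2}\ \text{ for }j=-1,0,1\big\}.$$
We claim that, for some $c>0$,
$$\mathbb P(G_{k,i,r}\mid\mathcal F_k)\ge c\quad\text{on }E_{k,i,r}.\tag{B.1}$$

Condition on $\mathcal F_k$, and add the forcing $g=B\tau^{-1}r^{-1/2}\sum_j(-1)^j\chi_j$ during $[k,k+\tau r^2]$, where $B$ is a constant. Then
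$$\int\|g\|^2dt\lesssim B^2/\tau,\qquad\int\|g\|\,dt\lesssim Br,\qquad\int\langle g,\chi_j\rangle\,dt=(-1)^jB\|\chi\|^2r^{1/2}.$$
By Lemma A.1(2), the forced solution $X'$ satisfies $\mathbb E\int\|\omega_{r,i}(X'-\rho)\|^2dt\lesssim(M_1+B)^2r^4$. Test its equation with $\chi_j$ and use $\|\chi_j''\|\lesssim r^{-5/2}$. This gives
$$\mathbb E\Big|(-1)^jr^{-1/2}\langle X'(k+\tau r^2)-\rho,\chi_j\rangle-B\|\chi\|^2\Big|\le C(M_1+\sqrt\tau B),$$
with $C$ independent of $\tau$ and $B$. Choose $\tau$ small and $B$ large. Then $X'$ satisfies the three inequalities with probability at least $1/2$, and Lemma A.2(1) proves (B.1).

A variable $V\in[0,1]$ satisfies $\mathbb E[e^{-V}\mid\mathcal F]\le\exp(-\frac12\mathbb E[V\mid\mathcal F])$. Apply this to $V_k=n^{-1}\sum_i\mathbf 1_{G_{k,i,r}}$, for fixed $r$ and along each residue class of $k$ modulo $\tau r^2$. Outside an event of probability $e^{-\Lambda^2}$, the class satisfies
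$$\sum_k V_k\ge\tfrac12\sum_k\mathbb E[V_k\mid\mathcal F_k]-\Lambda^2.$$
Sum over all classes and scales, restricting to $k\le Tn^2-\sigma^{39}$. With high probability,
$$N^+\lesssim\sum_{k,i,r}\mathbf 1_{G_{k,i,r}}+n\sigma^{39}.$$

On $G_{k,i,r}$, the support of each $\chi_j$ contains a point where $(-1)^j(X(k+\tau r^2)-\rho)\ge2m$. On $\Omega_n$, the nearest sites then show that there is a peak at time $k+\tau r^2$ within distance $r$ of $i$. Each peak arises from $O(L)$ triples $(k,i,r)$. Thus $N^+\lesssim LN^\wedge+n\sigma^{39}$. The last term is negligible because $N^+\ge n^2/\Lambda^5$. ∎

## C Remaining proofs for Section 3.3

*Proof of Lemma 3.6.* We may assume that $R$ is large in terms of $M$.

*Step 1: changing the initial value.* Let $X,X'$ start from $x,x'$ on the same circle of admissible length, with $\|x-x'\|_{R,0}\le MR$. We steer $X'$ towards $X$ on shrinking windows. For $0\le j\le j_*=\log_2R$, put
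$$r_j=2^{-j}R,\qquad t_j=R^2-r_j^2,\qquad b_j=2^{-j/2}R.$$
Let $\chi_j$ be a smooth cutoff equal to one on $[-b_j,b_j]$ and supported in $[-1.2b_j,1.2b_j]$, with $|\chi_j'|\lesssim1/b_j$.

Write $v_j=(X'-X)(t_j)$. During $[t_j,t_{j+1}]$, use Lemma A.2(2) to steer $X'$ onto the unforced solution started from $X(t_j)+(1-\chi_j)v_j$. The squared norm of this forcing is $\lesssim r_j^{-2}\|\chi_jv_j\|_{r_j}^2$.

The new difference $v_{j+1}$ is that of two unforced solutions with initial difference $(1-\chi_j)v_j$. Lemma A.1(1) at the scales $R$ and $r_j$, together with (2.2), gives
$$\|v_{j+1}\|_{R,0}\lesssim2^{j/2}\|v_j\|_{R,0},\qquad\|v_{j+1}\|_{r_j,0}\lesssim2^j\exp(-2^{j/2})\|v_j\|_{R,0}.$$
The first inequality implies $\|v_j\|_{R,0}\le C^{j^2}MR$. Since $1.2\,b_{j+1}\le0.85\,b_j$, the second implies
$$\|\chi_{j+1}v_{j+1}\|_{r_{j+1}}\lesssim\exp(0.85\cdot2^{j/2})\|v_{j+1}\|_{r_j,0}\lesssim C^{j^2}\exp(-0.15\cdot2^{j/2})MR.$$
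Also $\|\chi_0v_0\|_R\lesssim MR$. Summing over $j$, the total forcing has squared norm $\lesssim M^2$. At the final time,
$$\|v_{j_*}\|_{1,0}\lesssim C^{j_*^2}\exp(-\sqrt{R/2})\,MR,$$
which is at most one for large $R$. Lemma A.2(1) gives, for every $M'$,
$$p_R(\nu,x;M')\le C(M,\beta)\,p_R(\nu,x';M'+1)^{1-\beta/2}.\tag{C.1}$$

*Step 2: changing the circle.* Let $X,X'$ start from zero on circles of lengths $\nu,\nu'\ge b:=R(1+\log R)^2$. Identify the arcs $(-b/2,b/2)$ and let the noises agree there. Choose a smooth cutoff $\chi$ at scale $b$, equal to one on $[-b/4,b/4]$ and supported in $[-b/3,b/3]$.

With $F=\Phi_\vartheta(X)-\Phi_\vartheta(X')$, the function $v=\chi(X-X')$ satisfies on $\mathbb T_{\nu'}$
$$\partial_tv=\Delta(av)-2(\chi'F)'+\chi''F.$$
Lemma A.1(2) at scale $b$ gives $\mathbb E\int_0^{R^2}\|F\|^2_{L^2(-b/2,b/2)}dt\lesssim b^4$ and $\mathbb E\|X'(R^2-1)\|_{b,0}\lesssim b$. The source terms are supported where $\omega_{R,0}\lesssim e^{-b/(4R)}$. By Lemma A.1(1) and (2.2), at time $R^2-1$,
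$$\mathbb E\|v\|_{1,0}+\mathbb E\|(1-\chi)X'\|_{1,0}\lesssim R^2b^2e^{-b/(4R)}\lesssim R^{-10}.$$

By duality, the norm $\|\chi X\|_{1,0}$ on $\mathbb T_{\nu'}$ is at most an absolute constant $C_*\geq 1$ times $\|X\|_{1,0}$ on $\mathbb T_\nu$. Since $X'=\chi X-v+(1-\chi)X'$, we obtain
$$p_R(\nu,0;M')\le p_R(\nu',0;C_*M'+1)+CR^{-10}.\tag{C.2}$$

*Step 3: conclusion.* Put $M_2=C_*(M_1+1)+2$, and let $(\nu',x')$ be $(R,M)$-admissible. Pass from $(\nu,x)$ to $(\nu,0)$ by (C.1), then to $(\nu',0)$ by (C.2), and finally to $(\nu',x')$ by (C.1). Since $(1-\beta/2)^2\ge1-\beta$, taking the infimum over $(\nu',x')$ proves the lemma. ∎

*Proof of the bound on $|D-5/2|$ in Theorem 3.5.* The dimension depends only on the ratio and lies in $[2,3]$. We may therefore take $\vartheta_-=1$, $|\eta|$ small, $T=1$ and one fixed choice of $X_0$ and $I$. Then $C_0$ is an absolute constant.

Fix $z=(t,y)$ with $t\ge2$, and let $p_u$ be the heat kernel of $\Delta$ on $\mathbb T_n$, centred at $y$. For $t'\le t-1$, the process $V(t')=\langle X(t'),p_{t-t'}\rangle$ satisfies
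$$dV=b\,dt'+\langle p_{t-t'},dW\rangle,\qquad b=\eta\big\langle(X(t')-\rho)^+-(X(z)-\rho)^+,\Delta p_{t-t'}\big\rangle.$$
If $t-t'\asymp r^2$ with $r$ dyadic, then $|b|\lesssim|\eta|r^{-3/2}O_r(z)$ and $\|p_{t-t'}\|^2\asymp1/r$. On $\Omega_n$, the process $u=b\,p_{t-t'}/\|p_{t-t'}\|^2$ therefore satisfies
$$\int_0^{t-1}\|u\|^2dt'\le C\eta^2\sum_rO_r(z)^2<\kappa:=C'\eta^2\log n.$$

Switch off $u$ when this integral reaches $\kappa$, and set
$$\bar V=V(0)+\int_0^{t-1}\langle p_{t-t'},dW+u\,dt'\rangle.$$
On $\Omega_n$ we have $\bar V=V(t-1)=X(z)+O(\Lambda)$. Under the Girsanov measure $\mathbb P'$, the variable $\bar V$ is Gaussian with mean $V(0)$ and variance $\asymp t^{1/2}$. Lemma A.2(1) with $\beta=|\eta|$ gives
$$\mathbb P(\Omega_n\cap\{z\text{ near}\})\lesssim n^{C'|\eta|}(\Lambda^2t^{-1/4})^{1-|\eta|}.$$
Summing over the lattice and using (3.9), we obtain $D\le5/2+C|\eta|$.

Conversely, take $t=cn^2$ with a small constant $c$. By the intermediate value theorem, there is $y$ with $V(0)=\rho$. Then $\mathbb P'(|\bar V-\rho|\le1)\gtrsim n^{-1/2}$. The reverse inequality in Lemma A.2(1) gives
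$$\mathbb P(\Omega_n\cap\{z\text{ near}\})\gtrsim n^{-1/2-C|\eta|}.$$
Comparison with (3.6) shows that $\alpha_M\le1/2+C|\eta|+8\varepsilon$. Letting $M\to\infty$ and then $\varepsilon\to0$ yields $D\ge5/2-C|\eta|$. ∎
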